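# When Does Subpanel Stability Identify the Number of Factors? Exact Conditions for Panels with Short and Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria for the number of factors contain an arbitrary constant. It is commonly chosen by the Hallin–Liška calibration, which increases the constant until all subpanels agree. Consistency is known for a fixed constant, but not for the calibrated one. We derive the asymptotic theory of the calibrated estimator, for factors of arbitrary memory. With random subpanels and a minimal length for stability intervals, it is consistent over approximate factor models if and only if the smallest subpanel has $o(\min\{N,T\})$ units. The customary designs, which keep a fixed share of the units, are therefore inconsistent in models where the uncalibrated criterion is consistent. Designs that meet the condition avoid spurious factors even when the idiosyncratic errors are nonstationary, where the uncalibrated criterion fails. For nested subpanels and $N\le T$, the exact condition is that the smallest has $N^{o(1)}$ units. For independent Gaussian errors there is a further transition, at $N^{1/3}$ deleted units. Below it the rule returns its largest admissible value. At the transition its limit law is determined by the gaps of the Airy point process. Above it, the rule counts factors down to the Baik–Ben Arous–Péché threshold.

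**JEL-Classification.** C32, C38, C52

## 1 Introduction

Every application of a large factor model requires a number of factors. The criteria of Bai and Ng (2002) estimate it consistently, and they remain consistent when the penalty is multiplied by any $c>0$. In a given panel, however, $c$ decides the outcome. Hallin and Liška (2007) and Alessi, Barigozzi and Capasso (2010) therefore let the data choose it. One computes the criterion on many subpanels, increases $c$ from zero, and stops at the first interval on which all subpanels select the same number, other than the upper bound $s_{\max}$.

This step is not covered by existing theory, and the gap matters for persistent data. Ammon, Hartl and Tschernig (2026), henceforth AHT, prove that the criteria are consistent for each fixed $c$ when the factors are fractionally integrated with different memory. In their temperature panel the selected number falls from twenty to two as $c$ grows. Their conclusions rest on the calibration, which stops at $c\in[13.9,18.3]$. A theorem for fixed $c$ does not apply to a value at which the data stop the scan.

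We study the calibrated estimator $\widehat s$ in the model
$$y_t=\Lambda x_t+u_t,\qquad t=1,\dots,T,$$
with $N$ series and $s_0$ factors. Its behavior is governed by $n_0$, the size of the smallest subpanel.

The paper has four main results.

First, we give a necessary and sufficient condition for consistency. Suppose subpanels are drawn at random and stability intervals must have some positive relative length. Then $\widehat s$ is consistent for all models with pervasive factors and short-memory errors exactly when $n_0=o(\min\{N,T\})$. For nested subpanels and $N\le T$, the exact condition is $\log n_0/\log N\to0$. A design that keeps half of the units meets neither condition. We also give a counterexample for the dynamic criterion of Hallin and Liška.

Second, a correctly designed calibration does more than select a constant. It does not overestimate, whatever the memory of the idiosyncratic component. It is consistent in levels with nonstationary errors, provided the factors are more persistent than the errors. AHT leave nonstationary errors open, and in that case every fixed $c$ selects $s_{\max}$.

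Third, we determine what the calibration counts. With short-memory errors and a consistent design, it retains a factor whose eigenvalue is of larger order than $N/n_0$ and discards one of smaller order. With a fixed share of units, we compute how many factors it finds among independent random walks.

Fourth, we solve the case in which few units are deleted. For independent Gaussian errors and $N$ proportional to $T$, consistency holds exactly when $N-n_0$ is of larger order than $N^{1/3}$. We obtain the limit distribution on the boundary.

Section 2 defines the model and the rule. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 A factor model and the stability rule

We write $\sigma_j(A)$ for the ordered singular values of $A$, $\lambda_j(A)$ for the ordered eigenvalues of a symmetric matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbol $\asymp$ means equality up to constant factors, and w.p.a.1 means with probability approaching one. Limits are taken as $C_{NT}=\min\{N,T\}\to\infty$. The integers $s_0\ge0$ and $s_{\max}\ge s_0+2$ are fixed.

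### 2.1 The criterion and its calibration

Collect the observations in the $N\times T$ matrix $Y=F+U$, where $F=\Lambda X$ is the common component. A subpanel is a set $S\subset[N]=\{1,\dots,N\}$, and $n$ denotes its size. Let $Y_S$ contain the rows in $S$, and put
$$\kappa_j(S)=\lambda_j(Y_SY_S^\top/T),\qquad R_k(S)=\sum_{j>k}\kappa_j(S).$$
Superscripts $F$ and $U$ denote the same quantities computed from $F$ and $U$. We write $\kappa^F_{s_0}$ without an argument for the full panel.

The criterion used by AHT is
$$IC_c(k;S)=\log\frac{R_k(S)}n+c\,k\,g_n,\qquad g_n=\frac{n+T}{nT}\log\min\{n,T\},\qquad 0\le k\le s_{\max}.$$
A value $k<s_{\max}$ is its unique minimizer exactly when $c_k^-(S)<c<c_k^+(S)$, where
$$c_k^+(S)=\min_{0\le j<k}\frac{\log\{R_j(S)/R_k(S)\}}{(k-j)g_n},\qquad
c_k^-(S)=\max_{k<j\le s_{\max}}\frac{\log\{R_k(S)/R_j(S)\}}{(j-k)g_n},$$
and $c_0^+=\infty$.

A *design* $\mathcal S$ is a collection of subpanels that contains $[N]$. For a fixed $\varepsilon\ge0$, we call $k<s_{\max}$ *stable* if all subpanels select $k$ on a common interval $[c,(1+\varepsilon)c]$. Equivalently,
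$$\min_{S\in\mathcal S}c_k^+(S)>(1+\varepsilon)\max_{S\in\mathcal S}c_k^-(S).\tag{1}$$
The minimizer decreases in $c$, so the first stability interval yields
$$\widehat s=\max\{k<s_{\max}:k\text{ is stable}\}.$$
For $\varepsilon=0$ this is the rule as usually worded. A positive $\varepsilon$ disregards very short intervals.

**Remark.** We let $c$ range over $(0,\infty)$, because the scan is meant to start where $s_{\max}$ is selected. With short-memory errors, that region has length $O(1/\log\min\{n_0,T\})$. A fixed finite grid eventually misses it. The rule is then consistent only because it returns the uncalibrated estimate at the first grid point.

### 2.2 Relation to existing work

**Calibrated information criteria.** Hallin and Liška (2007) introduce the rule for dynamic factors, and Alessi et al. (2010) adapt it to static factors. These papers and AHT rely on consistency for fixed $c$ and motivate the scan heuristically. We know of no earlier limit theory for the calibrated estimator.

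**Eigenvalue gaps.** Onatski (2010) selects the last large difference between eigenvalues. Ahn and Horenstein (2013) maximize a ratio of successive eigenvalues, or of successive decrements of $\log R_k$. Our results show that the stability rule is a last-gap rule whose threshold is set by the design. Gap estimators are already known to detect weak factors. What is new in Theorem 5 is the exact range of designs for which the stability rule does so, and its law on the boundary.

**Spurious factors.** Onatski and Wang (2021) show that integrated errors produce spurious factors. Bai and Ng (2004) and Hamilton, Ma and Xi (2026) deal with such errors by transforming the data. Theorem 4 combines the Onatski–Wang mechanism with (1). Theorem 1 shows that a suitable design removes the spurious factors in levels.

**Random matrices.** We use the edge limit of Soshnikov (2002), the rigidity theorem of Bloemendal et al. (2014), and the resolvent argument for outliers of Benaych-Georges and Nadakuditi (2012). Bao et al. (2025) describe how the largest eigenvalue moves along the minors of a Wigner matrix. Lemma C.2 is a first-order Wishart counterpart, which we prove directly.

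### 2.3 Assumptions

Throughout, $B$ is a fixed constant.

**Assumption 1 (Common component).** $\Lambda$ is deterministic, and $F$ has rank $s_0$ and is independent of $U$.

(i) An orthonormal basis $Q$ of the column space of $\Lambda$ has squared row norms at most $B/N$.

(ii) A deterministic sequence $\mu>0$ satisfies $\mu/\kappa^F_{s_0}=O_p(1)$.

We call the factors *pervasive* if (ii) holds with $\mu=N$. No time series model is imposed on them. Bounded loadings with $\Lambda^\top\Lambda/N$ converging to a positive definite matrix satisfy (i). The second-moment limits in AHT give $\mu=N$ in both of their signal regimes. In their standard regime one can take $\mu=NT^{2d-1}$ if every factor has memory at least $d>1/2$. Conditions on factor strength are void when $s_0=0$.

**Assumption 2 (Idiosyncratic errors).** We have $u_{it}=(1-L)_+^{-\delta_i}e_{it}$, where the filter is truncated at $t\le0$.

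(i) For a fixed $\delta\ge0$, all $\delta_i$ lie in $[0,\delta]$, and at least $N/B$ of them equal $\delta$.

(ii) The stacked vector $(e_{it})$ equals $A\xi$. The eigenvalues of $AA^\top$ lie in $[1/B,B]$. The coordinates of $\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $B$.

For $\delta=0$ this is an approximate factor model with heteroskedastic, serially and cross-sectionally dependent errors. For $\delta>1/2$ the errors are nonstationary. Their average variance has order $v$, and the variance share of their leading time pattern has order $b$, where
$$(v,b)=\begin{cases}(1,\ T^{2\delta-1}),&\delta<1/2,\\ (\log T,\ 1/\log T),&\delta=1/2,\\ (T^{2\delta-1},\ 1),&\delta>1/2.\end{cases}$$

**Assumption 3 (Design).** $\mathcal S$ is independent of the data, has deterministic subpanel sizes and contains at most $N^B$ subpanels. The smallest size satisfies $n_0/\log N\to\infty$.

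A design is *random* if it contains at least one subpanel of each size $n_0,\dots,N$, all drawn independently and uniformly. AHT use a random design with $n_0=\lceil N/2\rceil$. A design is *nested* if it consists of the sets $\{1,\dots,n\}$ for $n_0\le n\le N$. For nested designs we also require $Q_S^\top Q_S\succeq n(BN)^{-1}I$. Random designs satisfy a bound of this form by Lemma C.1.

## 3 Asymptotic theory for the calibrated criterion

### 3.1 Necessary and sufficient conditions

The positive results rest on an inequality that holds for every data matrix.

**Lemma 1 (Subsampling shrinks a gap).** *Let $S\subset S'$, and let $w$ be a unit eigenvector for $\kappa_k(S')$. Then*
$$\kappa_k(S)\le\kappa_{k+1}(S')+\{\kappa_k(S')-\kappa_{k+1}(S')\}\,\|w_S\|^2 .$$

If $S$ is drawn uniformly from $S'$, then $\|w_S\|^2$ has mean $|S|/|S'|$. A bounded eigenvalue ratio therefore cannot survive the passage to a vanishing share of the units. It can survive the passage to a fixed share.

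**Theorem 1 (Random subpanels).** *Let Assumptions 1 and 3 hold with a random design.*

*(a) Let Assumption 2 hold, $\varepsilon>0$ and $n_0=o(C_{NT})$. Then $\Pr(\widehat s\le s_0)\to1$. If also*
$$\frac{n_0\log\{1+\mu/(Nv)\}}{1+b\,C_{NT}}\longrightarrow\infty,\tag{2}$$
*then $\Pr(\widehat s=s_0)\to1$.*

*(b) Let $\varepsilon\ge0$, let $n_0\ge\omega C_{NT}$ for a fixed $\omega\in(0,1]$, and let the factors be pervasive. Then there are Gaussian errors, satisfying Assumption 2 with $\delta=0$ and some $B$, such that*
$$\Pr(\widehat s=s_{\max}-1)\to1 .$$
*In the same model, the full-panel criterion with any fixed $c>0$ selects $s_0$ w.p.a.1.*

*(c) Let Assumption 2 hold with $\delta=0$, and let $\varepsilon>0$, $n_0=o(C_{NT})$ and $s_0\ge1$. If $\kappa^F_{s_0}=o_p(N/n_0)$, then $\Pr(\widehat s<s_0)\to1$.*

Theorem 1 and the other results of this section are proven in Appendix B.

For $\delta=0$, condition (2) reduces to $\mu n_0/N\to\infty$, which pervasive factors satisfy. Applying (b) along a subsequence gives the following.

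**Corollary 1.** *Fix $\varepsilon>0$ and a random design satisfying Assumption 3. The estimator $\widehat s$ is consistent in every model satisfying Assumptions 1 and 2 with pervasive factors and $\delta=0$ if and only if $n_0=o(\min\{N,T\})$.*

When $N/T\to0$, the errors in (b) are independent over time and satisfy all assumptions that AHT place on the errors. Parts (a) and (c) show that the calibration replaces the constant $c$ by an eigenvalue threshold of order $N/n_0$.

One design covers a wide range of memory configurations. Take $n_0\sim C_{NT}/\sqrt{\log C_{NT}}$, subject to Assumption 3. Then (2) holds in each of these cases:

- The errors have memory $\delta<1/2$ and the factors are pervasive.
- The errors have short memory, $N\le T$, and $\mu=N^a$ for some $a>0$.
- The errors have memory $\delta\ge1/2$ and $\mu=NT^{2d-1}$ for some $d>\delta$.

None of $\delta$, $a$ and $d$ needs to be known. For $\delta>1/2$, inequalities (A.1) and (A.3) below show that every fixed $c$ selects $s_{\max}$. There the calibration turns an inconsistent criterion into a consistent one.

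Without randomization, the condition is much more restrictive.

**Theorem 2 (Nested subpanels).** *Let Assumptions 1 and 3 hold with pervasive factors, $N\le T$ and $\varepsilon\ge0$.*

*(a) Suppose the design is nested or random and $\log n_0/\log N\to0$. Then $\Pr(\widehat s=s_0)\to1$ under Assumption 2 with $\delta=0$.*

*(b) Suppose the design is nested and $n_0\ge N^{\omega}$ for a fixed $\omega>0$. Then there are independent Gaussian errors, with variances bounded away from zero and infinity, such that $\Pr(\widehat s=s_{\max}-1)\to1$.*

### 3.2 Designs that keep a fixed share of the units

Failure does not require strong idiosyncratic dependence, and it is not confined to the static criterion. Consider the one-factor model
$$y_{it}=(-1)^ix_t+e_{it}+\sqrt{\ell/N}\,z_t,\tag{3}$$
where all $x_t,e_{it},z_t$ are independent standard normal. Its errors are equicorrelated, with correlation below $\ell/N$.

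In the next theorem a subpanel may also be restricted to its first $T_S\ge\omega T$ periods, and $g_n$ may be replaced by any deterministic penalty $p_S>0$. The $\kappa_j(S)$ may be eigenvalues of a lag-window spectral estimate, averaged over at most $T$ frequencies. The window has weights bounded by one, weight one at lag zero, and no weight beyond lag $M$. The static criterion is the case $M=0$.

**Theorem 3 (Static and dynamic criteria).** *In model (3), let the design be random or nested and satisfy Assumption 3 with $n_0\ge\omega N$. Let $(M+1)(N+\log T)/T\to0$, and put*
$$\bar\varrho=\limsup\ \frac{\max_S np_S}{\min_S np_S}.$$
*If $1+\omega\ell>(1+\varepsilon)\bar\varrho$, then $\Pr(\widehat s\ge2)\to1$.*

Penalties built from powers and logarithms of the dimensions, such as those of Hallin and Liška (2007), have $\bar\varrho<\infty$. For the rule of Section 2.1 we have $\bar\varrho=1$. With $\varepsilon=0$ that rule thus fails for every $\ell>0$ and every $\omega>0$. By a diagonal argument it also fails along some sequence $\omega\to0$. Hence $\varepsilon>0$ cannot be dropped from Theorem 1(a).

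For integrated errors the outcome is explicit. Put $r_k=\sum_{j>k}(j-1/2)^{-2}$ and $a_k=\log(r_{k-1}/r_k)$.

**Theorem 4 (Independent random walks).** *Let $s_0=0$, and let the series be independent standard Gaussian random walks. Let Assumption 3 hold with $n_0/N\to\omega\in(0,1]$ and $N/T\to\gamma\in[0,\infty)$. Put*
$$\varrho=(1+\varepsilon)\frac{1+\omega\gamma}{\omega(1+\gamma)} .$$
*If no ratio $a_k/a_{k+1}$ equals $\varrho$, then w.p.a.1*
$$\widehat s=\max\{1\le k<s_{\max}:a_k/a_{k+1}>\varrho\},$$
*where the maximum of the empty set is zero.*

The first three ratios are $2.58$, $1.63$ and $1.39$. With $\omega=1/2$ and $\varepsilon=0$, the rule finds at least one factor for every $\gamma$, and at least two for $\gamma=1$.

### 3.3 Designs that delete few units

Let $\Delta=N-n_0$. Let $\mathcal A_1>\mathcal A_2>\cdots$ be the points of the Airy point process of the Gaussian orthogonal ensemble, so that $\mathcal A_1$ has the Tracy–Widom law.

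**Theorem 5 (The transition at $N^{1/3}$).** *Let Assumptions 1 and 3 hold, and let the $u_{it}$ be independent $\mathcal N(0,\sigma^2)$ with unknown $\sigma^2$. Suppose $\varepsilon=0$, $\Delta=o(N)$ and $N/T\to\gamma\in(0,\infty)\setminus\{1\}$.*

*(a) Suppose $\Delta/N^{1/3}\to\infty$, and $\kappa^F_{s_0}\ge\sigma^2(\sqrt\gamma+\eta)$ w.p.a.1 for some $\eta>0$. Then $\Pr(\widehat s=s_0)\to1$.*

*(b) Suppose $\Delta/N^{1/3}\to\theta\in[0,\infty)$, and $\kappa^F_{s_0}\to\infty$ in probability. Then*
$$\widehat s-s_0\ \Rightarrow\ \max\left\{1\le j<s_{\max}-s_0:\ \mathcal A_j-\mathcal A_{j+1}>\frac{\theta\,|1-\sqrt\gamma|}{(1+\gamma)(1+\sqrt\gamma)^{1/3}}\right\},$$
*where the maximum of the empty set is zero. For every $\theta$, the limit is nonzero with positive probability. For $\theta=0$ we have $\Pr(\widehat s=s_{\max}-1)\to1$.*

The exponent comes from two competing scales. Deleting $\Delta$ units moves the edge of the noise spectrum, relative to the penalty, by an amount of order $\Delta/N$. Neighboring eigenvalues at the edge are of order $N^{-2/3}$ apart. Any gap wider than the movement is reported as a stability interval.

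The strength $\sigma^2\sqrt\gamma$ in (a) is the threshold of Baik, Ben Arous and Péché (2005). Below it, no test based on the eigenvalues consistently detects a serially uncorrelated Gaussian factor (Onatski, Moreira and Hallin, 2013). The law in (b) depends neither on the memory of the factors nor on the number of subpanels.

## 4 Conclusion

Stability across subpanels is a valid principle for counting factors, but its validity depends on the subpanel sizes. With random subpanels and a minimal interval length, the smallest subpanel must be negligible relative to $\min\{N,T\}$. Such a design also prevents spurious factors from nonstationary errors, so the count can be made in levels. Designs that keep a fixed share of the units can count bounded idiosyncratic eigenvalues. Designs that delete $o(N^{1/3})$ units count the random spacings of white noise.

These results concern the procedure. They do not show that any particular published count, including that of AHT, is wrong.

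Several cases remain open. For $\varepsilon=0$ and random subpanels, the exact condition lies between Theorems 2(a) and 3. For the dynamic criterion we have a counterexample but no characterization. Theorem 5 excludes correlated errors and the ratio $\gamma=1$, at which the first-order movement of the edge vanishes. We have not examined finite-sample performance.

## Appendix A Notation and basic inequalities

Put $K=s_{\max}+s_0+1$ and $\tau_n=ng_n=(1+n/T)\log\min\{n,T\}$. For $n\ge8$, $g_n$ is decreasing. In the appendices, $c$ and $C$ are positive constants that may change between occurrences. "Uniformly" refers to $S\in\mathcal S$.

**Bounds on the interval endpoints.** For every subpanel,
$$\frac{\log(1+k\kappa_k/R_k)}{k\,g_n}\le c_k^+\le\frac{\kappa_k}{R_k\,g_n},\qquad
\frac{\kappa_{k+1}}{R_k\,g_n}\le c_k^-\le\frac{\kappa_{k+1}}{R_{s_{\max}}\,g_n},\tag{A.1}$$
with $k\ge1$ in the first pair. The first bound uses $R_j\ge R_k+(k-j)\kappa_k$ and concavity of the logarithm. The second and third take $j=k-1$ and $j=k+1$ in the definitions. The fourth uses $\log(R_{j-1}/R_j)\le\kappa_j/R_j$.

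**Weyl's inequalities.** Since $F$ has rank $s_0$,
$$\kappa^U_{j+s_0}\le\kappa_j,\qquad\kappa_{j+s_0}\le\kappa^U_j,\qquad
\big|\kappa_j^{1/2}-(\kappa_j^F)^{1/2}\big|\le(\kappa_1^U)^{1/2}.\tag{A.2}$$
In particular, $\max\{\kappa_K^U,\ R_0^U-K\kappa_1^U\}\le R_k\le R_0^U$ for $s_0\le k\le s_{\max}$.

Under the conditions of Lemma C.1 it follows that, w.p.a.1 and uniformly,
$$\kappa_k(S)\asymp v(1+nb)\quad(s_0<k\le s_{\max}),\qquad R_k(S)\asymp nv\quad(s_0\le k\le s_{\max}).\tag{A.3}$$
If $\delta\le1/2$, then $\kappa_1^U/R_0^U\to0$. For a random design we then have, with a number $\bar v$ that does not depend on $S$,
$$R_k(S)=n\bar v\,(1+o_p(1))\qquad(s_0\le k\le s_{\max}).\tag{A.4}$$

**Concentration.** For $\xi$ as in Assumption 2, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$|\xi^\top H\xi-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)$$
with probability at least $1-2e^{-x}$. Let $\mathcal M$ be a random matrix with $p$ rows. Suppose that for each unit vector $a$ we have $\mathcal M^\top a=L_a\xi$, with $\|L_a\|\le\alpha$ and $\|L_a\|_F\le\varphi$. A union bound over a $1/4$-net of at most $9^p$ unit vectors gives, with probability at least $1-2e^{-x}$,
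$$\|\mathcal M\mathcal M^\top-\mathbb E\,\mathcal M\mathcal M^\top\|\le C\big\{\alpha\varphi\sqrt{p+x}+\alpha^2(p+x)\big\}.\tag{A.5}$$

## Appendix B Proofs of the main results

### B.1 Proof of Lemma 1

Write $\kappa_j'=\kappa_j(S')$. The spectral decomposition gives
$$Y_{S'}Y_{S'}^\top/T\preceq\kappa'_{k+1}I+(\kappa'_k-\kappa'_{k+1})ww^\top+H,$$
where $H$ has rank at most $k-1$. Restrict both sides to the rows and columns in $S$. The $k$th eigenvalue of the right side is at most the largest eigenvalue of the sum of its first two terms. ∎

### B.2 Proof of Theorem 1(a) and (c)

**No overestimation.** Choose $L_N\to\infty$ so slowly that $L_Nn_0=o(C_{NT})$ and $\log L_N=o(\log n_0)$. For a fixed integer $i\ge0$, put $n=n_0+i$ and $n'=\lceil L_Nn_0\rceil+i$. Then $n/n'\to0$ and $\tau_{n'}/\tau_n\to1$.

Draw $S'$ uniformly among sets of size $n'$, and draw $S$ uniformly among its subsets of size $n$. Each is marginally uniform, so (A.3) and (A.4) apply to both. Fix $k$ with $s_0<k<s_{\max}$. By (A.1),
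$$\frac{c_k^+(S)}{c_k^-(S')}\le\frac{\kappa_k(S)}{\kappa_{k+1}(S')}\cdot\frac{R_k(S')/n'}{R_k(S)/n}\cdot\frac{\tau_{n'}}{\tau_n}.\tag{B.1}$$

Suppose $\delta\le1/2$. By (A.3), $\kappa_k(S')/\kappa_{k+1}(S')=O_p(1)$. Lemma 1 and Markov's inequality then bound the first factor in (B.1) by $1+O_p(n/n')$. The second factor tends to one by (A.4).

Suppose $\delta>1/2$. By (A.3), the first factor is $O_p(n/n')$ and the second is $O_p(1)$.

In both cases, since $\varepsilon>0$,
$$q(Y):=\Pr\{c_k^+(S)>(1+\varepsilon)c_k^-(S')\mid Y\}\to0\quad\text{in probability}.$$

The subpanels of the design are independent rather than nested, so one more step is needed. Let $m(Y)$ be a conditional median of $(1+\varepsilon)c_k^-(S')$. Then
$$\Pr\{c_k^+(S)\le m(Y)\mid Y\}\ge\tfrac12-q(Y).$$
Let $S_1$ and $S_2$ be members of the design of sizes $n$ and $n'$. Given $Y$, they are independent and have the laws of $S$ and $S'$. Hence the event
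$$c_k^+(S_1)\le m(Y)\le(1+\varepsilon)c_k^-(S_2)$$
has conditional probability at least $\frac14-\frac12q(Y)$. On this event $k$ is not stable.

The pairs for $i=0,\dots,I-1$ are conditionally independent. Therefore $\limsup\Pr(k\text{ is stable})\le(3/4)^I$ for every $I$. There are finitely many $k$, so $\Pr(\widehat s\le s_0)\to1$.

**No underestimation.** The value zero is always stable, so let $s_0\ge1$. By Assumption 1, the event $\kappa^F_{s_0}\ge c\mu$ has probability arbitrarily close to one for small $c$. We work on this event. Lemma C.1 gives, uniformly,
$$\kappa^F_{s_0}(S)\ge\kappa^F_{s_0}\,\lambda_{s_0}(Q_S^\top Q_S)\ge c\mu n/N .$$

The function $n/(1+nb)$ is increasing, $n_0\le C_{NT}$, and $\log(1+x)\le x$. Condition (2) therefore implies that $\mu n/N$ is of larger order than $v(1+nb)$, uniformly. By (A.2), $\kappa_{s_0}(S)\ge c\mu n/N$.

Now use (A.1), (A.3) and $g_n\le g_{n_0}\le2n_0^{-1}\log n_0$ to obtain
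$$\min_Sc_{s_0}^+(S)\ge c\,\frac{n_0\log\{1+\mu/(Nv)\}}{\log n_0},\qquad
\max_Sc_{s_0}^-(S)\le C\max_n\frac{1+nb}{\tau_n}\le C\,\frac{1+bC_{NT}}{\log n_0}.$$
By (2), $s_0$ is stable w.p.a.1. This proves (a).

**Part (c).** Choose $L_N$ so slowly that also $\kappa^F_{s_0}L_Nn_0/N=o_p(1)$. Lemma 1, applied to $F$ and the pair $S'\subset[N]$, gives $\kappa^F_{s_0}(S')=o_p(1)$. By (A.2), Lemma C.1 and (A.3), $\kappa_{s_0}(S')/\kappa_{s_0+1}(S')=O_p(1)$. The argument following (B.1) therefore applies to $k=s_0$ as well. ∎

### B.3 Proof of Theorem 1(b)

Put $k=s_{\max}-1$ and $r=k-s_0$, and let
$$U=E+H,\qquad H=\sqrt{\ell/C_{NT}}\;WZ .$$
Here $E$ is standard Gaussian, $W$ is $N\times r$ and $Z$ is $r\times T$, with all entries independent. If $N\le T$, then $W$ consists of random signs and $Z$ is standard Gaussian. If $N>T$, the roles are reversed.

Given the sign matrix, $U$ is Gaussian and its covariance eigenvalues lie in $[1,1+\ell r]$. It suffices to prove the claim with random signs. We can then fix a sign matrix for which the conditional probability is at least the average.

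Let $F_S=Q'\Sigma P^\top$ be a reduced singular value decomposition. Then
$$F_S+H_S=\big[Q',\,n^{-1/2}W_S\big]\ \operatorname{diag}\!\Big(\Sigma,\sqrt{\ell nT/C_{NT}}\;I_r\Big)\ \big[P,\,T^{-1/2}Z^\top\big]^\top.\tag{B.2}$$
The Gram matrices of both outer factors tend to the identity, uniformly. For the left factor this follows from sub-Gaussian tails and $\log|\mathcal S|=o(n_0)$. For the right factor, note that the span of $P$ does not depend on $S$.

By pervasiveness, $\sigma_{s_0}(F_S)^2$ is at least of order $nT$. Thus, w.p.a.1 and uniformly,
$$\sigma_k(Y_S)\ge\tfrac12\sqrt{\ell nT/C_{NT}}-C\sqrt{n+T}.$$
Moreover, $nT/C_{NT}\ge\omega(n+T)/2$.

Apply (A.2) and the proof of Lemma C.1, with $F+H$ as common component and $E$ as error. For large $\ell$ we obtain
$$\kappa_k(S)\ge c\ell\omega(1+n/T),\qquad\kappa_{k+1}(S)\le C(1+n/T),$$
and both $R_k(S)$ and $R_{k+1}(S)$ equal $n(1+o_p(1))$. The constants do not depend on $\ell$. By (A.1),
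$$c_k^+(S)\ge\frac{c\ell\omega}{\log\min\{n,T\}},\qquad c_k^-(S)\le\frac C{\log\min\{n,T\}} .$$
These logarithms are uniformly asymptotic to $\log C_{NT}$. So (1) holds w.p.a.1 once $\ell$ is a large enough constant.

Finally, (A.1)–(A.3) give $c_{s_0}^-([N])=O_p(1/\log C_{NT})$ and $c_{s_0}^+([N])\to\infty$ in probability. Every fixed penalty constant therefore selects $s_0$. ∎

### B.4 Proof of Theorem 2

(a) The no-underestimation argument in B.2 applies with $\mu=N$, so $s_0$ is stable. Let $S_0$ be a subpanel of size $n_0$. For $k>s_0$, (A.1) and (A.3) give $c_k^+([N])\le C/\log N$ and $c_k^-(S_0)\ge c/\log n_0$. Hence $k$ is not stable w.p.a.1.

(b) Use $E$, $k$ and $r$ from B.3, and put $H=\sqrt\ell\,WZ$. Here $W$ consists of the first $r$ coordinate vectors and $Z$ is standard Gaussian. The first $r$ units then have error variance $1+\ell$, and the others have variance one.

By Assumption 1(i) and the condition on nested designs, the rows of $Q'$ have squared norms at most $B^2/n$. The Gram matrix of $[Q',W_S]$ therefore tends to the identity. The decomposition (B.2), with this left factor and middle entry $\sqrt{\ell T}$, gives $\kappa_k(S)\ge c\ell$ for large $\ell$. As in B.3,
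$$c_k^+(S)\ge\frac{c\ell}{\log N},\qquad c_k^-(S)\le\frac C{\omega\log N}.$$
A large $\ell$ makes $k$ stable w.p.a.1. ∎

### B.5 Proof of Theorem 3

The observations in $S$ are independent over time, with covariance
$$\Sigma_S=I+\Lambda_S\Lambda_S^\top+(\ell/N)\mathbf 1\mathbf 1^\top .$$
We have $\Lambda_S^\top\mathbf 1=o(n)$ uniformly. This is immediate for nested designs, and it holds w.p.a.1 for random designs by Hoeffding's inequality. Hence $\Sigma_S$ has one eigenvalue $n(1+o(1))$, one eigenvalue $1+\ell n/N+o(1)$, and $n-2$ eigenvalues equal to one.

Up to a constant factor, the lag-window estimate at a given frequency is
$$\Sigma_S^{1/2}\big(T_S^{-1}\Xi\,\mathcal K\,\Xi^\top\big)\Sigma_S^{1/2},$$
where $\Xi$ is standard Gaussian. The matrix $\mathcal K$ is Hermitian with unit diagonal, $\|\mathcal K\|\le2M+1$ and $\|\mathcal K\|_F^2\le(2M+1)T_S$.

Apply the Hanson–Wright inequality on a net, and take a union bound over subpanels and frequencies. The matrix in parentheses then differs from $I$ by $O_p\big(\{(M+1)(N+\log T)/T\}^{1/2}\big)=o_p(1)$. All estimated eigenvalues are thus within a factor $1+o_p(1)$ of those of $\Sigma_S$.

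By (A.1), with $p_S$ in place of $g_n$,
$$c_2^+(S)=\frac{1+\ell n/N+o_p(1)}{np_S},\qquad c_2^-(S)=\frac{1+o_p(1)}{np_S}.$$
The stated inequality makes the value two stable w.p.a.1. ∎

### B.6 Proof of Theorem 4

The rows of $Y$ are independent $\mathcal N(0,\Omega)$ with $\Omega_{tt'}=\min\{t,t'\}$. We have $T^{-2}\lambda_j(\Omega)\to\pi^{-2}(j-1/2)^{-2}$ and $T^{-2}\operatorname{tr}\Omega\to1/2=\pi^{-2}r_0$. In particular, the effective rank $\rho=\operatorname{tr}\Omega/\|\Omega\|$ is bounded.

By Koltchinskii and Lounici (2017), with probability at least $1-e^{-x}$,
$$\|Y_S^\top Y_S/n-\Omega\|\le C\|\Omega\|\Big\{\sqrt{(\rho+x)/n}+(\rho+x)/n\Big\}.$$
Take $x=(B+1)\log N$, and control the trace by the Hanson–Wright inequality. This gives $R_k(S)/(nT)\to\pi^{-2}r_k$ uniformly, in probability.

The sequence $r_k=\int_0^\infty te^{-(k+1/2)t}(1-e^{-t})^{-1}\,dt$ is log-convex, so $a_k$ is decreasing. Therefore $g_nc_k^+(S)\to a_k$ and $g_nc_k^-(S)\to a_{k+1}$ uniformly. Since $(1+\varepsilon)g_{n_0}/g_N\to\varrho$, the result follows from (1). ∎

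### B.7 Proof of Theorem 5

The rule is scale invariant, so let $\sigma=1$. We condition on $F$ and on the design. By Assumption 1(i), $Q_S^\top Q_S\succeq(1-B\Delta/N)I$. Hence $\kappa^F_{s_0}(S)\ge(1-o(1))\kappa^F_{s_0}$ uniformly.

Put
$$h_n=(\sqrt n+\sqrt T)^2,\qquad\phi_n=\frac{h_n}{T\tau_n},\qquad\varsigma=(\sqrt N+\sqrt T)(N^{-1/2}+T^{-1/2})^{1/3}.$$
By Soshnikov (2002), any finite number of the variables $\mathcal A_{j,N}=\{\lambda_j(UU^\top)-h_N\}/\varsigma$ converge jointly to the $\mathcal A_j$.

**Step 1: reduction to eigenvalues.** Uniformly, $\kappa_1^U(S)=O_p(1)$ and $R_0^U(S)=n+O_p(\sqrt{\log N})$. By (A.1) and (A.2), for $s_0<k<s_{\max}$,
$$c_k^+(S)=\frac{\kappa_k(S)}{\tau_n}\{1+o_p(N^{-2/3})\},\qquad c_k^-(S)=\frac{\kappa_{k+1}(S)}{\tau_n}\{1+o_p(N^{-2/3})\}.\tag{B.3}$$
Differentiating $\log\phi_n$ with respect to $\log n$ gives, for $n_0\le n\le N$,
$$\log\frac{\phi_N}{\phi_n}=(\beta+o(1))\frac{N-n}N,\qquad
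\beta=\frac{\sqrt\gamma}{1+\sqrt\gamma}-\frac\gamma{1+\gamma}=\frac{\sqrt\gamma\,(1-\sqrt\gamma)}{(1+\sqrt\gamma)(1+\gamma)}\ne0.\tag{B.4}$$

**Step 2: $s_0$ is stable.** Let $s_0\ge1$, and write $F_S=Q'\Sigma P^\top$ as before. Then $Y_SY_S^\top=DD^\top+\mathcal W$, where $D=Y_SP$. The matrix $\mathcal W$ is Wishart with $T-s_0$ degrees of freedom and is independent of $D$.

The matrix $G=Q'^\top U_SP$ has norm $O_p(\sqrt{\log N})$ uniformly. For every $t>0$ we have $\Sigma G+G^\top\Sigma\succeq-t\Sigma^2-t^{-1}\|G\|^2I$. Also $P^\top U_S^\top U_SP=n(I+o_p(1))$. Consequently, w.p.a.1 and uniformly,
$$D^\top D\succeq T(\sqrt\gamma+\gamma+\eta/2)I .$$

Fix $x>(1+\sqrt\gamma)^2$. By (C.1) below, $\|\mathcal W\|/T\to(1+\sqrt\gamma)^2$ and $(T/n)\operatorname{tr}(xT-\mathcal W)^{-1}\to\mathcal G(x)$ uniformly. Here $\mathcal G$ is the Marchenko–Pastur transform, which solves $x=1/\mathcal G+1/(1-\gamma\mathcal G)$. It tends to $1/(\sqrt\gamma+\gamma)$ as $x$ decreases to $(1+\sqrt\gamma)^2$.

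The law of $\mathcal W$ is rotation invariant. Concentration on the sphere therefore gives, uniformly,
$$D^\top(xT-\mathcal W)^{-1}D\succeq\{\mathcal G(x)-o_p(1)\}\,D^\top D/T .$$
For $x$ close enough to $(1+\sqrt\gamma)^2$, the right side exceeds $I$. The number of eigenvalues of $\mathcal W+DD^\top$ above $xT$ equals the number of eigenvalues of the left side above one. Hence $\kappa_{s_0}(S)>x$ uniformly.

On the other hand, $\kappa_{s_0+1}(S)\le(1+\sqrt\gamma)^2+o_p(1)$ by (A.2), and $\tau_n/\tau_N\to1$. By (A.1), $s_0$ is stable w.p.a.1. This holds in both parts of the theorem.

**Step 3: part (a).** Consider only $[N]$ and one subpanel of size $n_0$. By (A.2) and the edge limit, $T\kappa_k(S)=h_n+O_p(N^{1/3})$ for $s_0<k\le s_{\max}$. By (B.3),
$$\log c_k^\pm(S)=\log\phi_n+O_p(N^{-2/3}).$$
By (B.4), $|\log(\phi_N/\phi_{n_0})|$ is of larger order than $N^{-2/3}$. So (1) fails w.p.a.1 for every $k>s_0$.

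**Step 4: the factors do not move the edge.** Assume now the conditions of (b). We claim that, uniformly and for each fixed $j$,
$$T\kappa_{s_0+j}(S)=\lambda_j(U_SU_S^\top)+o_p(N^{1/3}).\tag{B.5}$$
The upper bound is (A.2).

For the lower bound, rotate rows and columns so that $F_S=\operatorname{diag}(\Sigma,0)$. The rotated error matrix is again standard Gaussian. Let $U_{22}$ be its lower right $(n-s_0)\times(T-s_0)$ block. On each side, compress $Y_S$ to the first $s_0$ coordinates and the first $j$ singular vectors of $U_{22}$. The result is
$$\widetilde Y=\begin{pmatrix}\Sigma+G_{11}&G_{12}\\ G_{21}&\operatorname{diag}\{\sigma_1(U_{22}),\dots,\sigma_j(U_{22})\}\end{pmatrix}.$$
The three $G$ blocks are standard Gaussian of fixed size, so their norms are $O_p(\sqrt{\log N})$ uniformly.

We have $\sigma_{s_0+j}(Y_S)\ge\sigma_{s_0+j}(\widetilde Y)\ge\lambda_{s_0+j}\{(\widetilde Y+\widetilde Y^\top)/2\}$. Since $\kappa^F_{s_0}\to\infty$, the upper left block of this symmetric part exceeds $\{\sigma_j(U_{22})+\sqrt N\}I$ w.p.a.1. Completing the square gives
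$$\sigma_{s_0+j}(Y_S)\ge\sigma_j(U_{22})-O_p(N^{-1/2}\log N).$$
Lemma C.2, applied once to rows and once to columns, gives $\sigma_j(U_{22})^2=\lambda_j(U_SU_S^\top)+o_p(N^{1/3})$ uniformly. This proves (B.5).

**Step 5: part (b).** Apply Lemma C.2 to $U_S$ and the $N-n$ deleted rows, with a union bound over the design. Since $h_N-h_n=(N-n)(1+\gamma^{-1/2})+o(N^{1/3})$, equation (B.5) becomes
$$T\kappa_{s_0+j}(S)=h_n+\varsigma\,\mathcal A_{j,N}+o_p(N^{1/3}).$$
The random term $\mathcal A_{j,N}$ is the same for all subpanels. By (B.3) and (B.4),
$$\log\frac{\min_Sc^+_{s_0+j}(S)}{\max_Sc^-_{s_0+j}(S)}=\frac\varsigma{h_N}(\mathcal A_{j,N}-\mathcal A_{j+1,N})-|\beta|\frac\Delta N+o_p(N^{-2/3}).$$
Here $N^{2/3}\varsigma/h_N\to\sqrt\gamma\,(1+\sqrt\gamma)^{-2/3}$. The Airy points are distinct and have joint densities. Together with Step 2, this gives the limit law and the statement for $\theta=0$.

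It remains to show that $\mathcal A_1-\mathcal A_2$ has unbounded support. The point $\mathcal A_2$ follows the symplectic Tracy–Widom law (Forrester and Rains, 2001). The formulas of Tracy and Widom (1996) give $\log\Pr(\mathcal A_1>x)\sim-\frac23x^{3/2}$, and $\Pr(\mathcal A_2>x)\le\exp(-\frac43x^{3/2})$ for large $x$. These tails are incompatible with a bounded difference. ∎

## Appendix C Auxiliary lemmas

**Lemma C.1 (Orders in the subpanels).** *Let Assumptions 2 and 3 hold, and suppose that the design is random or $\delta=0$. Then, w.p.a.1 and uniformly,*
$$\kappa_j^U(S)\asymp v(1+nb)\quad(j\le K),\qquad R_0^U(S)\asymp nv .$$
*For a random design, $R_0^U(S)=n\bar v(1+o_p(1))$ uniformly, where $\bar v=\mathbb E\|U\|_F^2/(NT)$. For a random design under Assumption 1(i), also $Q_S^\top Q_S\succeq n(2N)^{-1}I$ uniformly, w.p.a.1.*

*Proof.* **The filter.** Let $\mathcal T_d$ be the $T\times T$ lower triangular Toeplitz matrix of $(1-L)^{-d}$. Its entries are nonnegative and increase with $d\ge0$. Hence $\|\mathcal T_{\delta_i}\|\le\alpha:=\|\mathcal T_\delta\|$ and $\|\mathcal T_{\delta_i}\|_F\le\varphi:=\|\mathcal T_\delta\|_F$.

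For $\delta>0$, the $j$th coefficient has order $(1+j)^{\delta-1}$. This gives $\varphi^2\asymp Tv$ and $\alpha\le CT^\delta$, and both also hold for $\delta=0$.

Compress $\mathcal T_\delta$ to the normalized indicators of $K$ consecutive blocks of length $\lfloor T/K\rfloor$. The compression is triangular, has diagonal entries of order $T^\delta$, and has norm at most $\alpha$. Its determinant then shows that $\sigma_K(\mathcal T_\delta)\ge cT^\delta$. Thus $\alpha^2\asymp\sigma_K(\mathcal T_\delta)^2\asymp Tvb$.

**Sampling.** Hoeffding's (1963) inequality holds for sampling without replacement, and $\log|\mathcal S|=o(n_0)$. For a random design, subpanel averages of any bounded array therefore approach its full average, uniformly. We apply this to three arrays: the entries of $Nq_iq_i^\top$, where $q_i^\top$ is row $i$ of $Q$; the indicators of $\delta_i=\delta$; and the numbers $\sum_t\mathbb Eu_{it}^2/\varphi^2$.

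The first array proves the claim on $Q_S$. The second shows that each subpanel has at least $cn$ units with $\delta_i=\delta$, which is automatic if $\delta=0$. Hence $\mathbb E\|U_S\|_F^2\asymp n\varphi^2$. The third gives $\mathbb E\|U_S\|_F^2=nT\bar v(1+o(1))$. These expectations are conditional on the design, as is the rest of the proof.

**The trace.** By the Hanson–Wright inequality, $\|U_S\|_F^2$ differs from its mean by at most $C(\alpha\varphi\sqrt{nx}+\alpha^2x)$. For $x=(B+1)\log N$ this is $o(n\varphi^2)$, uniformly.

**The upper bound.** Apply (A.5) to $U_S$ with $p=x=n$. It gives $\|U_S\|^2\le C(\varphi^2+n\alpha^2)$.

**The lower bound.** Keep only the units with $\delta_i=\delta$. Their error matrix is $e\,\mathcal T_\delta^\top$, where $e$ has at least $cn$ rows.

Let $V$ contain the first $K$ left singular vectors of $\mathcal T_\delta^\top$. Apply (A.5) to $(eV)^\top$, with $x$ a small multiple of $n$. This gives $\sigma_K(eV)^2\ge cn$, and hence $\sigma_K(U_S)^2\ge cn\alpha^2$. That is sufficient unless $\varphi^2\ge C_1n\alpha^2$ for a large constant $C_1$.

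In the remaining case, apply (A.5) with $x=n$ to $K$ of these rows. Their expected Gram matrix is at least $B^{-1}\varphi^2I$, and the deviation is at most half of this. So $\sigma_K(U_S)^2\ge c\varphi^2$.

The bounds on singular values fail with probability $O(e^{-cn})$, so a union bound completes the proof. ∎

The last lemma uses eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10). Let $G$ be an $n\times p$ standard Gaussian matrix with $n\asymp p\asymp N$. Let $q_j$ be the classical Marchenko–Pastur location of $\lambda_j(G^\top G)$. For any $\eta,\eta',\nu>0$ and large $N$, with probability at least $1-N^{-\nu}$,
$$|\lambda_j(G^\top G)-q_j|\le N^{1/3+\eta}j^{-1/3}\qquad\text{for all }j\le(1-\eta')\min\{n,p\}.\tag{C.1}$$
With $h=(\sqrt n+\sqrt p)^2$, we have $h-q_j\asymp N^{1/3}j^{2/3}$.

**Lemma C.2 (Added rows translate the edge).** *Let $n/p\to\gamma'\in(0,\infty)$. Let $Z$ be an independent $m\times p$ standard Gaussian matrix with $m=O(N^{1/3})$. For fixed $j$, $\eta>0$ and $\nu>0$, and for large $N$,*
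$$\big|\lambda_j(G^\top G+Z^\top Z)-\lambda_j(G^\top G)-m(1+\gamma'^{-1/2})\big|\le\eta N^{1/3}$$
*with probability at least $1-N^{-\nu}$.*

*Proof.* Each bound below holds outside an event of probability $O(N^{-\nu-1})$. Write $\lambda_i=\lambda_i(G^\top G)$, and work in an eigenbasis of $G^\top G$. Given $G$, the columns $z_1,\dots,z_p$ of $Z$ are independent $\mathcal N(0,I_m)$. Put $J=\lceil N^{1/10}\rceil$, and let $\mathcal I$ be the interval $|x-h|\le N^{1/3+1/100}$.

Apply (C.1) with exponent $1/200$. For $x\in\mathcal I$ and $J<i\le(1-\eta')\min\{n,p\}$, it gives $x-\lambda_i=(1+o(1))(h-q_i)$. The remaining nonzero eigenvalues contribute $O(\eta')$ to the sum below, and $\eta'$ is arbitrary. The function $1/(h-\lambda)$ is integrable at the square-root edge. Hence, uniformly on $\mathcal I$,
$$\max_{i>J}\frac1{x-\lambda_i}\le CN^{-2/5},\qquad\sum_{i=J+1}^p\frac1{x-\lambda_i}\to\mathfrak m=\frac1{1+\sqrt{\gamma'}} .$$
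The limit is the edge value of the Marchenko–Pastur transform of $G^\top G/p$. It is the critical point in $(0,1)$ of $1/\mathfrak m+\gamma'/(1-\mathfrak m)$.

Put $\Gamma(x)=\sum_{i>J}z_iz_i^\top/(x-\lambda_i)$. Apply (A.5) at the two endpoints of $\mathcal I$, with $\alpha^2=CN^{-2/5}$, $\varphi^2=C$ and $m$ rows. The deviation is $O(N^{-1/30})$. Since $\Gamma$ is monotone in $x$,
$$\sup_{x\in\mathcal I}\|\Gamma(x)-\mathfrak mI\|=o(1).$$

Partition $xI-G^\top G-Z^\top Z$ after the first $J$ coordinates. Its lower block is positive definite because $\Gamma(x)\prec I$. By the Woodbury identity, the Schur complement of that block is
$$xI_J-\operatorname{diag}(\lambda_1,\dots,\lambda_J)-Z_J^\top\{I-\Gamma(x)\}^{-1}Z_J,\qquad Z_J=(z_1,\dots,z_J).$$
By (A.5), $\|Z_J^\top Z_J-mI_J\|\le C(\sqrt{mJ}+J)=o(N^{1/3})$. Therefore, in spectral norm and uniformly on $\mathcal I$,
$$Z_J^\top\{I-\Gamma(x)\}^{-1}Z_J=\frac m{1-\mathfrak m}\,I_J+o(N^{1/3}),\qquad\frac1{1-\mathfrak m}=1+\gamma'^{-1/2}.$$

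The number of eigenvalues of $G^\top G+Z^\top Z$ above $x$ equals the number of negative eigenvalues of the Schur complement. The two points $x_\pm=\lambda_j+m(1+\gamma'^{-1/2})\pm\eta N^{1/3}$ lie in $\mathcal I$ by (C.1). The count is at least $j$ at $x_-$ and at most $j-1$ at $x_+$. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* 81, 1203–1227.

Alessi, L., Barigozzi, M. and Capasso, M. (2010). Improved penalization for determining the number of factors in approximate factor models. *Statistics & Probability Letters* 80, 1806–1813.

Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bai, J. and Ng, S. (2004). A PANIC attack on unit roots and cointegration. *Econometrica* 72, 1127–1177.

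Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv preprint.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111, 120–135.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability* 19, no. 33.

Forrester, P. J. and Rains, E. M. (2001). Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In *Random Matrix Models and Their Applications*, MSRI Publications 40, 171–207.

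Hallin, M. and Liška, R. (2007). Determining the number of factors in the general dynamic factor model. *Journal of the American Statistical Association* 102, 603–617.

Hamilton, J. D., Ma, X. and Xi, J. (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Review of Economics and Statistics* 92, 1004–1016.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41, 1204–1231.

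Onatski, A. and Wang, C. (2021). Spurious factor analysis. *Econometrica* 89, 591–614.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

Soshnikov, A. (2002). A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *Journal of Statistical Physics* 108, 1033–1056.

Tracy, C. A. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. *Communications in Mathematical Physics* 177, 727–754.
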